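\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\st}{\leq_{\mathrm{st}}}

\begin{document}

\title{Least Received Scheduling for Chunked Network Coding Broadcast: Counterexamples and Corrected Optimality Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the broadcast of a file, coded in batches of $K$ packets, to $N$ receivers over i.i.d.\ ON/OFF channels whose current states are known to the sender. Skevakis, Lambadaris and Halabian state that the \textit{Least Received (LR)} policy minimizes the completion time for every $N$. That theorem is false, so it has no proof at full strength.

Fix an ON probability $p\in(0,1)$ and suppose that there are at least two batches. For $K\geq2$, we show that LR is optimal in the stochastic order if and only if $N\leq2$. LR also fails to minimize the mean, both for any $K$ once $N$ is large and for any $N\geq3$ once $K$ is large. We then prove two replacements for the theorem. If the sender cannot see the current channel states, the limited feedback version of LR is stochastically optimal for every $N$. If it can, LR minimizes the mean up to a factor that tends to $1$ as $N+K\to\infty$, for fixed $p$ and uniformly in the file size.
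\end{abstract}

\section{Introduction}

Random Linear Network Coding (RLNC) allows one broadcast packet to help many receivers that have suffered different losses (\cite{ho,eryilmaz}). To keep decoding cheap, a large file is cut into batches that are coded separately. If the receivers accept batches only in order, they may come to need different batches, and the sender has to choose among them.

The \textit{Least Received (LR)} policy of \cite{balancing} sends the earliest batch needed by a connected receiver. Skevakis and Lambadaris \cite{two} showed by dynamic programming that LR minimizes the expected completion time for two receivers. Theorem II.1 of Skevakis, Lambadaris and Halabian \cite{source} asserts optimality for any number of receivers. The abstract of the journal version \cite{journal} repeats the assertion for the expected completion time.\footnote{We have examined only the abstract of \cite{journal}. Theorem, lemma and equation numbers refer to \cite{source}.}

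A small example refutes it. Take six receivers, two batches of one packet each, and ON probability $1/2$. With positive probability, all receivers but one are ON in the first slot and all are ON in the second. In the second slot LR repeats the first packet, after which all six receivers need the last one. The remaining time is the maximum of six independent geometric variables, and its mean is
\begin{equation}
\sum_{k=1}^{6}\binom{6}{k}\frac{(-1)^{k+1}}{1-2^{-k}}=\frac{7880}{1953}>4.
\label{example}
\end{equation}
Sending the second packet instead finishes five receivers. The sixth then needs two ON slots, which take $4$ slots on average. The policy that makes this one change is therefore strictly better than LR.

\subsection{Contributions and Related Work}

Since the theorem of \cite{source} cannot be proved as stated, we establish the following in its place.
\begin{enumerate}
\item Counterexamples for at least two batches and any $p\in(0,1)$. They apply in the stochastic order whenever $N\geq3$ and $K\geq2$, and in the mean whenever $N\geq3$ and $N$ or $K$ is large enough.
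\item A short proof of the theorem for two receivers.
\item A one-paragraph proof of the theorem for every $N$ in the model without current channel information.
\item Asymptotic optimality of LR in the mean in the original model, as $N+K\to\infty$ with $p$ fixed.
\end{enumerate}

The related work falls into two groups. The first concerns the time to broadcast one batch (\cite{eryilmaz,swapna,xie}). Swapna et al.\ \cite{swapna} identified $\ln N$ as the critical scale for $K$, and our bound (\ref{ratio}) is an elementary estimate of that kind. Xie and Weber \cite{xie} give moment bounds, including the harmonic bound used in section \ref{largeN}. The new part of item 4 is the lower bound on all policies when $K$ is small.

The second group supplies our couplings. Matching channels by rank is a standard device in queue scheduling, as in Tassiulas and Ephremides \cite{tassiulas}. We use it for item 2, whose version for the mean is due to \cite{two}. Item 3 adapts the ``stack of rewards'' construction for bandit problems \cite{bandit}. The policy in item 3 was proposed and simulated in \cite{source}. We know of no earlier counterexample to the optimality of LR.

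Section \ref{model} gives the model and the theorems. Section \ref{counter} contains the counterexamples and locates the error in \cite{source}. Section \ref{exact} proves the two exact optimality results, section \ref{mean} proves the asymptotic one, and section \ref{concl} concludes.

\section{Problem Statement - Main Results}\label{model}

\subsection{System Model}

The model is that of \cite{source}.

\textit{Base Station:} The file has $F=bK$ packets and is divided into $b$ batches of size $K$. In each slot $t=1,2,\dots$ the base station may send one coded packet from one batch.

\textit{Channel:} In each slot, each of the receivers $r_1,\dots,r_N$ is ON with probability $p\in(0,1)$, independently across slots and receivers. We write $q=1-p$. The \textit{connectivity vector} of a slot records which receivers are ON.

\textit{Receivers:} The \textit{state} is the vector $X$ of the numbers of accepted packets, initially $0$. Receiver $r_i$ is \textit{finished} if $X_i=F$. Otherwise it is \textit{in batch} $\lfloor X_i/K\rfloor+1$, and $X_i$ grows by one exactly when $r_i$ is ON and that batch is sent.

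\textit{Batch Scheduling Policy:} A policy may use the past, the current connectivity vector and independent randomness. A batch is \textit{useful} if some ON receiver is in it. A \textit{feasible} policy sends a useful batch whenever there is one, and $\Pi$ is the set of feasible policies. LR sends the useful batch of smallest index.

\textit{Limited Feedback:} A policy, feasible or not, is \textit{blind} if it does not use the current connectivity vector. It may use all earlier ones. The \textit{modified LR} policy (MLR) of \cite{source} is the blind policy that sends each batch until every receiver has decoded it and then moves to the next.

\subsection{Problem Statement}

Let $T^\pi$ be the number of slots until all receivers are finished under $\pi$. We write $T\st T'$ if $\Prob(T\leq t)\geq\Prob(T'\leq t)$ for all $t$.

Theorem II.1 of \cite{source} asserts that any $\pi\in\Pi$ starts a chain of $2b+1$ policy changes that ends at LR and never increases the completion time. By transitivity, and conversely by changing to LR at once, this is equivalent to
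\begin{equation}
T^{LR}\leq T^{\pi}\quad\text{for all }\pi\in\Pi.
\label{claim}
\end{equation}
If the inequalities are read pathwise or under a coupling, (\ref{claim}) implies $T^{LR}\st T^\pi$. The weakest reading is $\E T^{LR}\leq\E T^\pi$. We consider both the stochastic order and the mean.

\subsection{Main Results}

Let $H_N=1+\frac12+\dots+\frac1N$.

\begin{theorem}\label{false}
Let $b\geq2$ and $p\in(0,1)$.
\begin{enumerate}
\item[(a)] If $N\geq3$ and $K\geq2$, there are $\pi\in\Pi$ and $t$ with $\Prob(T^\pi\leq t)>\Prob(T^{LR}\leq t)$.
\item[(b)] If $H_N>(K+1)\ln(1/q)/p$, there is $\pi\in\Pi$ with $\E T^\pi<\E T^{LR}$.
\item[(c)] There is $K_0(p)$ such that the conclusion of (b) holds whenever $N\geq3$ and $K\geq K_0(p)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{tworec}
If $N\leq2$, then $T^{LR}\st T^\pi$ for all $\pi\in\Pi$ and all $K,b,p$.
\end{theorem}

Thus, for $b,K\geq2$, the stochastic form of (\ref{claim}) holds exactly when $N\leq2$. The next two theorems allow any number of receivers.

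\begin{theorem}\label{blind}
For all $N,K,b,p$ and every blind policy $\pi$, we have $T^{MLR}\st T^\pi$.
\end{theorem}

\begin{theorem}\label{asym}
Fix $p\in(0,1)$ and let
\[
\rho(N,K)=\sup_{b\geq1}\frac{\E T^{LR}}{\inf_{\pi\in\Pi}\E T^\pi}.
\]
Then
\begin{equation}
\rho(N,K)\leq\Bigl(1+\sqrt{(\ln N)/K}\Bigr)^2.
\label{ratio}
\end{equation}
Moreover, $\rho(N,K)\to1$ as $N+K\to\infty$.
\end{theorem}

\section{Proof of Theorem \ref{false}}\label{counter}

\subsection{Notation - Definitions}

\begin{itemize}
\item $B=F-K$ is the count at which a receiver enters the last batch.
\item $\tau_y$ is the completion time of LR started in state $y$.
\item $S(n)$ is the number of slots until a given receiver has been ON $n$ times. It is a sum of $n$ independent geometric variables of mean $1/p$.
\end{itemize}
Until completion, a feasible policy delivers a packet in each slot with conditional probability at least $p$. Hence $\E\tau_y$ is at most $1/p$ times the total number of packets missing in $y$.

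\subsection{Roadmap of the proof}

Each counterexample changes the decision of LR at a single pair of a state and a connectivity vector. The following lemma reduces the comparison to the two resulting states.

\begin{lemma}\label{deviate}
Suppose that in state $x$, with connectivity vector $C$, LR leads to $y$ and another useful batch leads to $y'$. Let $\pi\in\Pi$ send that other batch at $(x,C)$ and follow LR otherwise.
\begin{enumerate}
\item[(i)] If $\E\tau_{y'}<\E\tau_y$, then $\E T^\pi<\E T^{LR}$.
\item[(ii)] If $\tau_y,\tau_{y'}\geq d$ always and $\Prob(\tau_{y'}=d)>\Prob(\tau_y=d)$, then $\Prob(T^\pi\leq t)>\Prob(T^{LR}\leq t)$ for some $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run both policies on the same channels. They agree until the first slot $\nu$ in which $(x,C)$ occurs. We have $\Prob(\nu<\infty)>0$, since $x$ is reached if each $r_i$ in turn is the only ON receiver for $x_i$ slots. Counts never decrease, so $x$ does not recur after slot $\nu$. Given $\nu=s$, the two completion times are therefore distributed as $s+\tau_y$ and $s+\tau_{y'}$. If $\nu=\infty$, they are equal. This proves (i). For (ii), take $t=s+d$, where $s$ is least with $\Prob(\nu=s)>0$. Only the event $\nu=s$ contributes to the difference of the two probabilities.
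\end{proof}

\subsection{Theorem \ref{false} - Details of the proof}

Parts (a) and (c) use the same configuration. Receivers $r_4,\dots,r_N$ are finished, and we omit them. For some $1\leq a\leq K$, the state is $x=(B-a,B-1,B)$ and only $r_2,r_3$ are ON. LR serves $r_2$, and the alternative serves $r_3$:
\begin{equation}
y=(B-a,B,B),\qquad y'=(B-a,B-1,B+1).
\label{states}
\end{equation}

\subsubsection{Part (a)}
Take $a=K$. From either state, completion takes at least $2K$ slots, and equality requires $r_1$ to be ON in all of them. In that case LR sends batch $b-1$ for $K$ slots and then batch $b$ for $K$ slots.

From $y$, both $r_2$ and $r_3$ must be ON in all of the last $K$ slots. Hence $\Prob(\tau_y=2K)=p^{4K}$.

From $y'$, receiver $r_2$ must be ON in at least one of the first $K$ slots and in all of the last $K$. Receiver $r_3$ may miss one of the last $K$. Hence
\[
\Prob(\tau_{y'}=2K)=p^{4K}(1-q^K)(1+Kq/p).
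\]
For $K\geq2$,
\[
(1-q^K)(1+Kq/p)\geq(1-q^2)(1+2q/p)=(1+q)^2>1,
\]
and Lemma \ref{deviate}(ii) applies.

\subsubsection{Part (b)}\label{largeN}
Since $\ln(1/q)\geq p$, the hypothesis forces $N>1$. Take $x=(B-1,F-1,\dots,F-1)$ with every receiver ON. Sending batch $b$ finishes all receivers but $r_1$, so $\E\tau_{y'}=(K+1)/p$.

LR leaves all $N$ receivers unfinished, so $\tau_y$ is at least the maximum of $N$ independent copies of $S(1)$. The variable $S(1)$ is distributed as the ceiling of an exponential variable of rate $\ln(1/q)$. The maximum of $N$ such exponentials has mean $H_N/\ln(1/q)$. Thus $\E\tau_y>\E\tau_{y'}$, and Lemma \ref{deviate}(i) applies.

\subsubsection{Part (c)}
Fix $a$ with $3q^a\leq p$, use (\ref{states}), and let $K\to\infty$. We show that $y'$ gains packets on average, and that every packet has the same limiting value.

\textit{Step 1: the gain in packets.} Run LR from $y$ and from $y'$ on the same channels, for now treating the last batch as unlimited. Let $\kappa$ be the first ON slot of $r_2$, and let $\sigma$ be the later of $\kappa$ and the $a$-th ON slot of $r_1$. Let $X$ and $X'$ be the two states after slot $\sigma$. In both, all three receivers are in the last batch. The variables $\sigma$, $X_i-B$ and $X_i'-B$ do not depend on $K$, and $\E\sigma<\infty$.

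Receiver $r_1$ is in the same batch in both runs at all times, and so is $r_3$. Receiver $r_2$ is OFF before slot $\kappa$ and is in the last batch in both runs after it. The two runs therefore have equal increments in every slot except $\kappa$.

Let $C_i$ be the indicator that $r_i$ is ON in slot $\kappa$. If $r_1$ is then ON and in batch $b-1$, both runs send that batch, and $X'-X=(0,0,1)$. Otherwise the run from $y$ sends batch $b$ and the run from $y'$ sends batch $b-1$, so
\[
X'-X=(-C_1,\,-1,\,1-C_3).
\]
Let $\varepsilon$ be the probability that $r_1$ is already in batch $b$ at the start of slot $\kappa$. This event is independent of $C_1,C_3$. It requires $r_2$ to be OFF in the first $a$ ON slots of $r_1$, so $\varepsilon\leq q^a$. Thus $\Delta=\sum_i(X_i'-X_i)$ satisfies
\begin{equation}
\E\Delta=(1-\varepsilon)(p-qp)-2p\varepsilon=p\bigl(p-(p+2)\varepsilon\bigr)>0.
\label{gain}
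\end{equation}

\textit{Step 2: the value of a packet.} Suppose that all three receivers are in the last batch and that $r_i$ needs $n_i$ more packets. The expected remaining time is $g(n)=\E\max_jS_j$, where the $S_j$ are independent and distributed as $S(n_j)$. Let $e_i$ be the $i$-th unit vector. Since $\E(S(1)-d)^+=q^d/p$ for integers $d\geq0$,
\begin{equation}
g(n+e_i)-g(n)=\frac1p\,\E\,q^{\max_jS_j-S_i}\in[0,1/p].
\label{value}
\end{equation}
Let $n_j=K+O(1)$. By the central limit theorem, the variables $(S_j-K/p)/\sqrt K$ converge jointly to i.i.d.\ nondegenerate normal variables. The exponent in (\ref{value}) is therefore $0$ with probability tending to $1/3$, and it lies in any fixed interval $[1,d]$ with probability tending to $0$. Hence (\ref{value}) tends to $1/(3p)$.

\textit{Step 3: conclusion.} If $\sigma\leq K-2$, nobody finishes by slot $\sigma$, so Step 1 describes the actual runs. Given the first $\sigma$ slots, the mean of $\tau_y-\tau_{y'}$ is then
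\[
g\bigl((F-X_i)_i\bigr)-g\bigl((F-X_i')_i\bigr).
\]
By Step 2 this is at most $3/p$ in absolute value and tends to $\Delta/(3p)$.

The event $\sigma>K-2$ is determined by the first $K-2$ slots, and at most $4K$ packets are missing in either run. This event therefore contributes $O(K)\,\Prob(\sigma>K-2)$, which tends to $0$ because $\E\sigma<\infty$. Dominated convergence and (\ref{gain}) give
\[
\E\tau_y-\E\tau_{y'}\longrightarrow\frac{\E\Delta}{3p}>0.
\]
The left side depends on neither $N$ nor $b$, so Lemma \ref{deviate}(i) completes the proof. \hfill$\square$

\subsection{The error in the earlier argument}

Lemma 1 of \cite{source}, and inequality (3) derived from it, assert that under a suitable coupling the group that was behind finishes last. In our opening example that group is a single receiver. The remaining time under LR would then have mean $2$, contradicting (\ref{example}).

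The coupling, given in Appendix A of \cite{source}, exchanges two channel states when a lagging receiver is ON and a tied leading receiver is OFF. It does not exchange them in the opposite case. This map does not preserve the law of the channels.

\section{Proofs of Theorems \ref{tworec} and \ref{blind}}\label{exact}

\subsection{Two Receivers}

For $N=1$ all feasible policies coincide, so let $N=2$. In each slot draw independent Bernoulli$(p)$ variables $U,V$. In each of the two systems, LR and $\pi$, assign $U$ to the receiver with fewer packets (to $r_1$ in a tie) and $V$ to the other. The assignment depends only on the past, so each system has the correct channel law.

Let $u\leq v$ be the counts under LR and $u'\leq v'$ those under $\pi$. We claim that at all times
\begin{equation}
u\geq u',\qquad u+v\geq u'+v'.
\label{inv}
\end{equation}
This holds initially, and it holds forever once $u=F$. Assume (\ref{inv}) and $u<F$, and consider the next slot.

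\textit{The minimum.} If $u>u'$, the first inequality survives, since $u'$ grows by at most one. If $u=u'<v$, the new minimum is $u+U$ under LR and at most $u'+U$ under $\pi$. If $u=u'=v$, then (\ref{inv}) gives $v'=v$, and the two systems make the same move.

\textit{The sum.} If $\pi$ delivers a packet, then either $U=1$, or $V=1$ and $v'<F$. Suppose first that the sums are equal, so that $u'\leq u\leq v\leq v'$. In either case LR has a useful batch and also delivers a packet. If $\pi$ delivers two, then $U=V=1$ and $u',v'$ lie in one batch. So do $u,v$, and LR delivers two as well. Suppose next that the sums differ. The inequality can fail only if $\pi$ delivers two packets and LR delivers none. But two deliveries force $U=1$, so LR delivers at least one.

This proves (\ref{inv}). In particular $u'=F$ implies $u=F$, so $T^{LR}\leq T^\pi$ under the coupling. \hfill$\square$

\subsection{Limited Feedback}\label{limited}

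Draw i.i.d.\ connectivity vectors $C(\beta,k)$ for $1\leq\beta\leq b$ and $k\geq1$. Use $C(\beta,k)$ in the slot in which batch $\beta$ is sent for the $k$-th time, and use further independent vectors in idle slots. A blind policy chooses its batch before the vector is revealed, and no vector is used twice, so this produces the correct channel law. Let $M_\beta$ be the least $k$ such that every receiver is ON in at least $K$ of $C(\beta,1),\dots,C(\beta,k)$. To finish, any policy must send batch $\beta$ at least $M_\beta$ times. MLR sends it exactly $M_\beta$ times, because all receivers are in batch $\beta$ when it is first sent. Hence
\begin{equation}
T^\pi\geq M_1+\dots+M_b=T^{MLR}.
\label{stack}
\end{equation}
\hfill$\square$

\section{Expected File Transfer Completion Time}\label{mean}

We now prove Theorem \ref{asym}, assuming $N\geq2$ since $\rho(1,K)=1$. Write $S=S(K)$. The variables $M_\beta$ in (\ref{stack}) are i.i.d., each distributed as the maximum $M$ of $N$ independent copies of $S$. Put $m=\E M$.

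\begin{lemma}\label{sandwich}
We have $\E T^{LR}\leq bm$. For every $\pi\in\Pi$ and every integer $t\geq0$,
\[
\Prob(T^\pi\leq t)\leq N^t\,\Prob(M_1+\dots+M_b\leq t).
\]
\end{lemma}

\begin{proof}
Run LR and MLR on the same channels. Once all receivers have decoded the batches before $\beta$ under LR, a receiver in batch $\beta$ gains a packet whenever it is ON. By induction on $\beta$, LR completes each batch no later than MLR does. This gives the first claim.

For a word $w\in\{1,\dots,N\}^t$, define a blind policy $\pi_w$. In slot $s\leq t$ it sends the batch that $r_{w_s}$ is in, or batch $b$ if $r_{w_s}$ is finished. Afterwards it follows MLR. On each realization, the first $t$ moves of $\pi$ are those of some $\pi_w$: let $w_s$ name a receiver served in slot $s$, or any receiver if no batch is useful. Thus $\{T^\pi\leq t\}\subseteq\bigcup_w\{T^{\pi_w}\leq t\}$. Apply (\ref{stack}) to each of the $N^t$ policies.
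\end{proof}

\subsection{Large coding windows}

For $0<z<1$ put $\lambda=-\ln(1-pz)\geq pz$. Then $\E e^{\lambda S}=(1-z)^{-K}$, and Jensen's inequality gives $e^{\lambda m}\leq N(1-z)^{-K}$. Using $-\ln(1-z)\leq z/(1-z)$ and taking $z=\sqrt{\ln N}/(\sqrt K+\sqrt{\ln N})$, we obtain
\begin{equation}
m\leq\frac1p\Bigl(\frac{\ln N}{z}+\frac{K}{1-z}\Bigr)=\frac{(\sqrt K+\sqrt{\ln N})^2}{p}.
\label{mbound}
\end{equation}
Every policy has $\E T^\pi\geq bK/p$, since $r_1$ must be ON $bK$ times. Together with Lemma \ref{sandwich}, this proves (\ref{ratio}). It also proves that $\rho\to1$ as $N+K\to\infty$ among the pairs with $K\geq\ln^2N$.

\subsection{Small coding windows}

It remains to let $N\to\infty$ with $K<\ln^2N$. Fix $\eta\in(0,1)$. All estimates below are uniform in such $K$, in $b$ and in $\pi$.

Let $h(n)=-\ln\Prob(S>n)$ for integers $n\geq0$. For $n\geq K$, the ratio
\[
\frac{\Prob(S=n+1)}{\Prob(S=n)}=\frac{qn}{n-K+1}
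\]
is nonincreasing. Hence so is $\Prob(S\geq n)/\Prob(S=n)$, being a sum of products of such ratios. The hazard rate of $S$ is therefore nondecreasing. Equivalently, $h$ is convex, with $h(0)=0$.

Let $\theta$ be the least integer with $h(\theta)>(1-\eta)\ln N$, and put $c=\theta/(1-\eta)$. Since $h(n)\leq n\ln(1/q)$, we have $\theta\to\infty$.

\textit{Upper bound for LR.} Convexity gives $h(n)\geq(n/c)\ln N$ for $n\geq\theta$. Thus $\Prob(M>n)\leq\min\{1,N^{1-n/c}\}$ for all $n\geq0$, the bound being trivial for $n\leq c$. Comparing the sum over $n$ with an integral,
\begin{equation}
m\leq1+c\Bigl(1+\frac1{\ln N}\Bigr)=(1+o(1))\frac{\theta}{1-\eta}.
\label{upper}
\end{equation}

\textit{Lower bound for all policies.} By the minimality of $\theta$,
\[
\Prob(M<\theta)=\bigl(1-e^{-h(\theta-1)}\bigr)^N\leq e^{-N^\eta}.
\]
In particular $\theta\leq2m$, so $\theta=O(\ln^2N)$ by (\ref{mbound}). Let $t=\lfloor(1-\eta)b\theta\rfloor$. If $M_1+\dots+M_b\leq t$, then at least $\eta b$ of the $M_\beta$ are less than $\theta$. There are at most $2^b$ choices for the set of these indices, so Lemma \ref{sandwich} gives
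\[
\Prob(T^\pi\leq t)\leq\bigl(2N^\theta e^{-\eta N^\eta}\bigr)^b=o(1).
\]
Hence $\E T^\pi\geq(1-o(1))(1-\eta)b\theta$. With (\ref{upper}) and $\E T^{LR}\leq bm$, this yields $\limsup\rho\leq(1-\eta)^{-2}$. Since $\rho\geq1$ and $\eta$ is arbitrary, Theorem \ref{asym} follows. \hfill$\square$

\section{Conclusions}\label{concl}

The optimality theorem of \cite{source} is false, both in the stochastic order and in the mean. It holds for two receivers. For any number of receivers, its analogue holds for MLR among blind policies. In the original model LR is asymptotically optimal in the mean as $N+K\to\infty$ with $p$ fixed, which is consistent with the good performance reported in the simulations of \cite{source}.

We have not determined an exactly optimal policy for $N\geq3$. Nor have we classified the small values of $N$ and $K$ for which LR still minimizes the mean.

\begin{thebibliography}{11}

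\bibitem{ho}
T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4413--4430, 2006.

\bibitem{eryilmaz}
A.~Eryilmaz, A.~Ozdaglar, M.~M\'edard, and E.~Ahmed, ``On the delay and throughput gains of coding in unreliable networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, pp.~5511--5524, 2008.

\bibitem{balancing}
E.~Skevakis and I.~Lambadaris, ``Decoding and file transfer delay balancing in network coding broadcast,'' arXiv:1603.07650, 2016.

\bibitem{two}
E.~Skevakis and I.~Lambadaris, ``Optimal control for network coding broadcast,'' arXiv:1610.06974, 2016.

\bibitem{source}
E.~Skevakis, I.~Lambadaris, and H.~Halabian, ``Delay optimal scheduling for chunked random linear network coding broadcast,'' arXiv:1706.02328, 2017.

\bibitem{journal}
``Scheduling for optimal file-transfer delay using chunked random linear network coding broadcast,'' journal version of \cite{source}, ACM, 2019, doi:10.1145/3340242.

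\bibitem{swapna}
B.~T. Swapna, A.~Eryilmaz, and N.~B. Shroff, ``Throughput-delay analysis of random linear network coding for wireless broadcasting,'' arXiv:1101.3724, 2011.

\bibitem{xie}
N.~Xie and S.~Weber, ``Delay on broadcast erasure channels under random linear combinations,'' \emph{IEEE Trans. Inf. Theory}, doi:10.1109/TIT.2016.2634007; arXiv:1310.4412.

\bibitem{tassiulas}
L.~Tassiulas and A.~Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~2, pp.~466--478, 1993.

\bibitem{bandit}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020, ch.~4.

\end{thebibliography}

\end{document}
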